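# A One-Invariant Analysis of Greedy Task Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A task router must decide which workers answer which questions before it sees their votes. Bragg, Kolobov, Mausam, and Weld (2014) showed that greedy routing collects at least half of the best possible information gain. This paper proves that guarantee with a single invariant: a set that receives one optimal choice along with every greedy choice gains information at most twice as fast as the greedy assignment. The only outside facts needed are the symmetry and nonnegativity of conditional mutual information. We also give a short proof of the accompanying hardness theorem and, separately, extend it from arbitrary utilities to information gain itself.

## Introduction

Crowd workers differ in skill, questions differ in difficulty, and repeated votes on one question are partly redundant. The value of giving a question to a worker therefore depends on the rest of the assignment. Bragg et al. (2014) studied this problem when skills and difficulties are known. They proved that exact optimization is NP-hard for general utilities, that information gain is monotone and submodular, and that maximizing it greedily yields a 1/2-approximation. We take the last result as their main theorem, since their routing algorithms are built on it. Theorems 1–3 below keep their numbering.

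Their proof delegates its two steps. Submodularity comes from the methods of Krause and Guestrin (2005). The workload limits are then encoded as a matroid, so that a theorem of Fisher, Nemhauser, and Wolsey (1978) applies. Short direct analyses of greedy also exist. They match optimal choices to earlier greedy steps, or track hybrids of a greedy prefix and an optimal suffix.

We instead insert the optimal choices *while greedy is running*. An optimal choice and a greedy choice then obey the same bound for the same reason, and the factor 2 counts the insertions per step. This handles every horizon and every order of workers directly.

## Problem Definition

Let $\mathcal Q$ and $\mathcal W$ be finite nonempty sets of questions and workers. Write $\mathcal A=(A_q)_{q\in\mathcal Q}$ for the true answers and $X_e$ for the vote produced by a pair $e=(q,w)$. All these variables take finitely many values. As in the original model, *the votes are independent given $\mathcal A$*.

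In the running example of Bragg et al., a worker of skill $\gamma_w>0$ answers a binary question of difficulty $d_q\in[0,1]$ correctly with probability

$$\tfrac12\left(1+(1-d_q)^{1/\gamma_w}\right). \tag{1}$$

The greedy guarantee does not depend on this formula.

An *assignment* is a set $S\subseteq\mathcal Q\times\mathcal W$. It is *feasible* for horizon $T$ if each worker occurs in at most $T$ of its pairs.

## Optimization Criteria

Let $X_S=(X_e)_{e\in S}$. The information gain of $S$, and the marginal gain of a pair $e$, are

$$U_{IG}(S)=H(\mathcal A)-H(\mathcal A\mid X_S),\qquad \Delta(e\mid S)=U_{IG}(S\cup\{e\})-U_{IG}(S).$$

We use the symmetry and nonnegativity of conditional mutual information (Cover and Thomas 2006, Chapter 2). For any finite random variables $X,Y,Z$,

$$H(Y\mid Z)-H(Y\mid X,Z)=H(X\mid Z)-H(X\mid Y,Z)\ge 0. \tag{2}$$

In particular, further conditioning never increases entropy.

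## Offline Allocation

We begin with hardness. The Partition problem asks whether positive integers $s_1,\dots,s_n$, with sum $M$, can be split into two groups of equal sum. It is NP-complete (Karp 1972).

**Theorem 1.** *Maximizing a general utility function over feasible assignments is NP-hard, even with two questions and $T=1$.*

*Proof.* Create a worker $w$ for each integer $s_w$, and let $L_q$ be the sum of $s_w$ over the workers assigned to question $q$. Since $L_1+L_2\le M$, the utility $\min(L_1,M/2)+\min(L_2,M/2)$ reaches $M$ exactly when $L_1=L_2=M/2$. □

We now turn to approximation. A *greedy run* starts from $S=\emptyset$ and gives each worker $T$ turns, in any order. On a turn of $w$, it adds to $S$ a pair $(q,w)$ that maximizes $\Delta((q,w)\mid S)$ over $q\in\mathcal Q$. Ties are broken arbitrarily.

Gains are nonnegative by (2), and a repeated pair gains nothing, so insisting on a new question whenever one remains is just a tie-breaking rule. The definition therefore includes the worker-by-worker algorithm JUGGLER$_{\text{OFF}}$ of Bragg et al.[^1] It also includes the rule that always takes the best feasible pair overall.

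[^1]: The score printed in their Algorithm 1 does not condition its first entropy on the current assignment. We read the score as the marginal gain of $U_{IG}$, in accordance with the statement of their Theorem 3.

**Theorem 2.** *If $S\subseteq R$, then $0\le\Delta(e\mid R)\le\Delta(e\mid S)$ for every pair $e$.*

*Proof.* Both gains are nonnegative by (2). If $e\in R$, then $\Delta(e\mid R)=0$. Otherwise $X_e$ is independent of $X_R$ given $\mathcal A$, so (2) gives

$$\Delta(e\mid R)=H(X_e\mid X_R)-H(X_e\mid\mathcal A)\le H(X_e\mid X_S)-H(X_e\mid\mathcal A)=\Delta(e\mid S).\qquad\square$$

**Theorem 3 (main theorem).** *If $S$ is the output of a greedy run and $S^*$ is any feasible assignment, then $U_{IG}(S)\ge\frac12U_{IG}(S^*)$.*

*Proof.* During the run, grow a second set $R\supseteq S$, initially empty. On each turn of a worker $w$, add to $R$ the greedy pair, and then one of $w$'s pairs in $S^*\setminus R$ if there is one.

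Suppose greedy gains $\delta$ on this turn. Then no pair involving $w$ adds more than $\delta$ to the set $S$ with which the turn began. By Theorem 2, no such pair adds more than $\delta$ to any superset of it. Thus $R$ gains at most $2\delta$, which preserves the invariant

$$U_{IG}(R)\le 2\,U_{IG}(S).$$

Once every worker has had $T$ turns, $R$ contains $S^*$. Gains are nonnegative, so $U_{IG}(S^*)\le U_{IG}(R)\le 2\,U_{IG}(S)$. □

The same proof covers the calls that the adaptive routers of Bragg et al. make to the offline algorithm. Conditioning on observed votes leaves the remaining votes independent given $\mathcal A$. If some pairs $S_0$ are already outstanding, start both $S$ and $R$ at $S_0$ to obtain

$$U_{IG}(S_0\cup S^*)-U_{IG}(S_0)\le 2\bigl(U_{IG}(S)-U_{IG}(S_0)\bigr).$$

As in the original paper, this bounds each call and makes no comparison with an optimal adaptive policy.

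### Hardness for Information Gain

Theorem 1, here and in the original paper, uses a utility designed for the reduction. It does not show that the objective of Theorem 3 is hard to optimize. The following supplement shows this, and is not needed for anything above.

**Theorem 4.** *Maximizing $U_{IG}$ under model (1) is NP-hard, even with rational skills, $T=1$, and two independent binary questions with uniform priors and difficulty $1/2$.*

*Proof.* Given a Partition instance, set $\varepsilon=c/M^6$, where $c>0$ is a small rational constant fixed below. All constants in $O(\cdot)$ are absolute, and entropies use natural logarithms.

Worker $w$ is correct with probability $(1+b_w)/2$, where $b_w=2^{-1/\gamma_w}$. Choose $1/\gamma_w$ to be a positive rational within $\varepsilon^2/2$ of $\log_4(1/(\varepsilon s_w))$. This takes polynomial time and $O(\log(1/\varepsilon))$ bits per worker. The function $4^{-t}$ is 2-Lipschitz for $t\ge0$, so for small $c$,

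$$|b_w^2-\varepsilon s_w|\le\varepsilon^2,\qquad \beta:=\sum_w b_w\le M\sqrt{2\varepsilon}\le\tfrac12 .$$

Suppose the workers in $V$ answer one question. Their votes equal $x\in\{\pm1\}^V$ with probability $2^{-|V|}(1+Y(x))$, where

$$Y(x)=\tfrac12\prod_{w\in V}(1+b_wx_w)+\tfrac12\prod_{w\in V}(1-b_wx_w)-1=\sum_{\substack{J\subseteq V\\ |J|=2,4,\dots}}\ \prod_{w\in J}b_wx_w .$$

Hence $|Y|\le\cosh\beta-1\le\beta^2$. Let $\mathbb E$ denote the average over uniform $x$. The monomials $\prod_{w\in J}x_w$ are orthonormal, so

$$\mathbb EY=0,\qquad \mathbb EY^2=\sum_{\{v,w\}\subseteq V}b_v^2b_w^2+O(\beta^8),$$

where the sum is over pairs of distinct workers. Since $(1+y)\ln(1+y)=y+y^2/2+O(|y|^3)$ for $|y|\le1/4$, the votes have entropy

$$|V|\ln2-\mathbb E\bigl[(1+Y)\ln(1+Y)\bigr]=|V|\ln2-\tfrac12\sum_{\{v,w\}\subseteq V}b_v^2b_w^2+O(\beta^6).$$

Replacing each $b_w^2$ by $\varepsilon s_w$ changes the sum by $O(M^3\varepsilon^3)$, because $n\le M$. Both this error and $\beta^6$ are $O(c\varepsilon^2)$. Subtracting the entropy of the votes given the answer, we find that the information gained about the question is

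$$\sum_{w\in V}\kappa_w-\frac{\varepsilon^2}{2}\sum_{\{v,w\}\subseteq V}s_vs_w+O(c\varepsilon^2),$$

where $\kappa_w=\ln2-H(X_{q,w}\mid A_q)$ is the same for both questions.

Now consider a feasible assignment $S$ that uses every worker, and define $L_1,L_2$ as in Theorem 1. The questions are independent, so their gains add. The products $s_vs_w$ over pairs split between the questions sum to $L_1L_2$. Therefore

$$U_{IG}(S)=K+\frac{\varepsilon^2}{2}\bigl(L_1L_2+O(c)\bigr),$$

where $K$ does not depend on $S$. Fix $c$ small enough that the $O(c)$ term has absolute value below $1/2$.

Given any optimal assignment, assign its idle workers arbitrarily. It stays optimal because gains are nonnegative. By the last display it now maximizes the integer $L_1L_2$ over all splits. Thus $L_1=L_2$ exactly when the Partition instance has a solution. □

## Related Work

The factor 1/2 for greedy submodular maximization under a matroid constraint, including the version that handles one part at a time, is due to Fisher, Nemhauser, and Wolsey (1978). Williams, Fisher, and Willsky (2007) proved it for mutual information when one observation is chosen per stage. Our proof of Theorem 2 is the entropy calculation of Krause and Guestrin (2005).

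The customary short analysis of greedy bounds $U(S^*)$ by $U(S)+\sum_{e\in S^*}\Delta(e\mid S)$. It then matches each $e$ to a greedy step at which it was available, bounds its term by that step's gain, and sums the gains. Lehmann, Lehmann, and Nisan (2006) argue instead by induction on a residual auction.

The closest proof to ours is that of Buchbinder et al. (2020, Lemma 3.2 and Corollary 3.3 of the arXiv version). They show that the potential $U(S_i)+U(S_i\cup S^*_{>i})$ never decreases, where $S_i$ is the greedy prefix and $S^*_{>i}$ is the unprocessed part of the optimum. Their lemma takes exactly one element from each part. Applying it to horizon $T$ requires copying each worker $T$ times, extending the utility to the copies, and padding the optimum.

Our proof shares with all of these the idea of charging one optimal choice to each greedy step. Its contribution is the order of insertion, which removes the separate matching and summation, the residual instances, and the hybrid potential with its copying and padding. The earlier proofs are already short, so the saving is modest. We do not know of this arrangement in print, though it may be folklore.

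The two-question reduction from Partition is due to Bragg et al. In Theorem 1 we only replace their logarithm by a budget cap, the device Lehmann, Lehmann, and Nisan use for hardness of submodular allocation. Theorem 4 combines the same reduction with the standard expansion of a density in parity functions. Tarable et al. (2016) also allocate crowd work by mutual information, but their hardness argument concerns general monotone objectives. Kovačević, Stanojević, and Šenk (2012) use number partitioning to prove hardness of a different problem, choosing a channel of maximum mutual information.

## Conclusions and Future Work

The greedy routing guarantee follows from one entropy comparison and one invariant, for every horizon and worker order. Exact maximization of the same objective is NP-hard already for two questions.

Two problems remain. Bragg et al. report better results when weaker workers choose first, and an analysis that ignores order cannot explain this. Also, Theorem 4 relies on workers who are barely better than chance, so it does not settle the complexity when accuracies are bounded away from 1/2.
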